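# On the Undecidability of Uniform Proper Efficiency up to Rescaling for Three Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency does not depend on the scales in which the objectives are measured, but proper efficiency does. We ask whether the objectives of a continuous problem on a compact set can be rescaled, by continuous strictly increasing functions, so that one parameter makes the penalty function of Huang and Yang exact at all efficient solutions. For two objectives this is possible exactly when the efficient front is closed. For three nonconvex quadratic objectives on a simplex we prove that the question is undecidable, even in a fixed dimension and even if only piecewise smooth rescalings are admitted. When the dimension varies and all rescalings are admitted, the question is $\Sigma^0_2$-hard, and the best attainable penalty parameter, when finite, has no computable bound. The results also hold for nonconvex linear-quadratic discrete time control problems with a scalar state.

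**Key words:** Multiobjective optimization, Properly efficient solution, Exact penalty function, Rescaling, Undecidability

## 1. Introduction

We study the problem

$$\text{(MOP)}\qquad \min\ f(x)\quad \text{s.t. } x\in X,$$

where $X\subset R^n$ is nonempty and compact and $f=(f_1,\dots,f_l)$ is continuous. Let $E$ be the set of efficient solutions, let $Y=f(X)$, and call $F=f(E)$ the *front*. The largest gain and the largest loss in passing from $y\in R^l$ to $z\in R^l$ are

$$G(y,z)=\max_i\,(y_i-z_i)^+,\qquad L(y,z)=\max_i\,(z_i-y_i)^+ .$$

DEFINITION 1.1. A point $x^*\in E$ is *properly efficient* (Geoffrion [3]) if there is an $M>0$ such that $G(f(x^*),z)\le M\,L(f(x^*),z)$ for all $z\in Y$.

For convex problems, Benson and Morin [1] described this property by the stability of $l$ scalar programs. Huang and Yang [5] removed convexity and used a single program. With unit weights, their Theorem 3.1 says that $x^*\in E$ is properly efficient if and only if, for some $r>0$, it minimizes

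$$\sum_{i=1}^l f_i(x)+r\,L(f(x^*),f(x)) \tag{1}$$

on $X$. They also considered increasing composite performance measures, and gave $f(x)=(-x,x^2)$ at $x^*=0$ as an example of improper efficiency.

In that example the defect is only one of scale. Take $X=[0,1]$ and replace $f_2$ by its square root. The efficient set is unchanged, the front becomes a segment, and (1) is exact at every efficient solution with the same $r$. This suggests the following notion.

DEFINITION 1.2. A *rescaling* is a map $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_l(y_l))$ in which each $\varphi_i:R\to R$ is continuous and strictly increasing. It is *piecewise smooth* if each $\varphi_i$ is $C^\infty$ with positive derivative outside a finite set.

Let $r(\varphi)\in[0,+\infty]$ be the least $r\ge0$ such that every $x^*\in E$ minimizes its function (1), formed with $\varphi\circ f$ in place of $f$. If $r(\varphi)<+\infty$, we say that $\varphi$ is *uniformizing* and that (MOP) is *uniformizable*. We put $r^*=\inf_\varphi r(\varphi)$.

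Our question is: *which problems are uniformizable?*

Transformations of the objectives have mostly been studied for other purposes. Li [9] and Goh and Yang [4] used powers and exponentials to convexify a front. Zarepisheh and Pardalos [16] gave conditions under which a transformation preserves proper efficiency. The closest work we know is that of Neussel and Stein [11, 12]. They show that, under regularity assumptions, transformations preserving efficiency act componentwise and preserve proper efficiency. They also study the effect on trade-off bounds and on supported points. A rescaling with continuous positive derivatives is bi-Lipschitz on bounded sets, so it cannot turn unbounded trade-offs into bounded ones. Our question therefore concerns rescalings with singular points, and we have not found it in the literature.

For semialgebraic data with rational coefficients, Tarski's theorem [15] decides whether the identity is uniformizing. We show in Section 2 that uniformizability is also decidable when $l=2$. Our main results concern three quadratic forms with rational coefficients on the simplex $\Delta_n=\{x\in R^n_+:\sum x_i=1\}$.

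- Uniformizability is undecidable along one line of such problems, with $n$ fixed. The same holds for every class of rescalings that contains the piecewise smooth ones (Theorem 5.1).
- When $n$ varies, uniformizability is $\Sigma^0_2$-hard. Thus neither answer can always be supported by a finite, mechanically checkable certificate. Moreover, $r^*$ has no computable bound on the uniformizable problems (Theorem 5.2).

Unlike the classical undecidability theorem of Jeroslow [6], these results involve no integer variables and no unbounded sets. The proof regards the unknown $\varphi_i$ as measures. Arcs of the front force a singularity of these measures to propagate, and we make it follow the run of a counter machine.

Three ingredients have precedents. One-dimensional maps were used to simulate machines in [7, 8]. The undecidability arising from successor and doubling goes back to Robinson [13]. The weighted sum of transported measures in Lemma 4.3 adapts a device of Deroin, Kleptsyn and Navas [2] for making group actions bi-Lipschitz.

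## 2. Uniform exactness and bicriteria problems

Let $M(\varphi)\in[0,+\infty]$ be the least $M\ge 0$ such that

$$G(\varphi(y),\varphi(z))\le M\,L(\varphi(y),\varphi(z))\qquad\forall y,z\in F. \tag{2}$$

The first lemma is a uniform version of [5, Theorem 3.1].

LEMMA 2.1. *Inequality (2) extends to all $y\in F$ and $z\in Y$. Moreover, $r(\varphi)\le lM(\varphi)$ and $M(\varphi)\le r(\varphi)+l-1$.*

*Proof.* By compactness, each $z\in Y$ satisfies $z\ge z'$ for some $z'\in F$. Passing from $z'$ to $z$ neither increases the gain nor decreases the loss. This proves the first assertion.

Write $G,L$ for the two quantities in (2). Exactness means that $\sum_i(\varphi_i(y_i)-\varphi_i(z_i))\le rL$. The sum is at most $lG$, and it is at least $G-(l-1)L$ when $G>0$. Both estimates follow. □

PROPOSITION 2.1. *Let $l=2$. Then (MOP) is uniformizable if and only if $F$ is closed, and in that case $r^*=0$. For semialgebraic data with rational coefficients, this condition is decidable and the rescaling can be taken piecewise smooth.*

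*Proof.* 'Necessity.' If $M=M(\varphi)<+\infty$, then $F$ is the set of all $y\in Y$ that satisfy the inequality in (2) for every $z\in Y$. This set is closed.

'Sufficiency.' The compact set $F$ is the graph of a continuous strictly decreasing function on a compact subset of $R$. Extend this function affinely across the gaps, and with slope $-1$ on the two unbounded intervals, to a decreasing homeomorphism $g$ of $R$. Put $\varphi(y)=(-g(y_1),y_2)$. The sum of the components of $\varphi$ vanishes on $F$ and is nonnegative on $Y$. Hence $r(\varphi)=0$.

For semialgebraic data, $g$ is semialgebraic, so $\varphi$ is piecewise smooth. Closedness of $F$ is a first order sentence over the reals, and is decidable by [15]. □

## 3. Comparison systems and quadratic programs

A *gauge* is a finite Borel measure on $[0,1]$ that has no atoms and is positive on every nondegenerate interval. It is *piecewise smooth* if it has a density that is $C^\infty$ and positive outside a finite set. A *chart* is a strictly increasing map $[0,1]\to[0,1]$ given by a rational polynomial of degree at most two.

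DEFINITION 3.1. A *comparison system* consists of finitely many symbols, one of which is called $\Lambda$, and a finite nonempty list of inequalities

$$\nu_A(\theta_0I)\le K\,[\nu_B(\theta_1I)+\nu_C(\theta_2I)]\qquad\text{for all intervals } I\subset[0,1]. \tag{3}$$

Here $A,B,C$ are symbols with $A\ne B$, and $\theta_0,\theta_1,\theta_2$ are charts. For $K\ge1$, a *$K$-solution* is a family of gauges $\nu_A$ satisfying the inequalities, with $\nu_\Lambda$ equal to Lebesgue measure. A *solution* is a $K$-solution for some $K$.

We shall encode such a system in a front. Recall that an *antichain* is a set containing no two distinct points $y\le z$.

LEMMA 3.1. *Let $P_0,\dots,P_{N-1}:\Delta_3\to[-c,c]^3$ be polynomial maps of degree at most two, and suppose that the union $F$ of their images is an antichain. Let $Q_k$ be the triple of quadratic forms that agrees with $P_k$ on $\Delta_3$. For $x=(u_0,\dots,u_{N-1})\in\Delta_{3N}$, let $w_k$ be the sum of the three entries of $u_k$, and put*

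$$f(x)=\sum_kQ_k(u_k)+2(3c+1)\sum_{j<k}w_jw_k\,(1,1,1). \tag{4}$$

*Then the front of $f$ on $\Delta_{3N}$ is $F$.*

*Proof.* Taking $w_k=1$ shows that $F\subset Y$. For general $x$, write $u_j=w_jv_j$ with $v_j\in\Delta_3$. Then

$$f(x)=\sum_jw_j^2P_j(v_j)+(3c+1)\Big(1-\sum_jw_j^2\Big)(1,1,1).$$

Choose $k$ with $w_k$ largest, so that $\sum_{j\ne k}w_j^2\le1-w_k\le1-\sum_jw_j^2$. Every component of $f(x)-P_k(v_k)$ is then at least $-2c(1-w_k)+(2c+1)(1-w_k)\ge0$. Thus $F\subset Y\subset F+R^3_+$. Since $F$ is an antichain, it is the front. □

PROPOSITION 3.1. *From a comparison system one can compute a problem (MOP), with three rational quadratic forms on a simplex and a closed front, that has the following properties.*

(a) *If $M(\varphi)\le M$ for some rescaling $\varphi$ and some $M\ge1$, then the system has a $4M^8$-solution.*

(b) *If the system has a solution, then there is a uniformizing rescaling. It can be taken piecewise smooth if the gauges are.*

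*The dimension depends only on the number of inequalities, and the forms depend affinely on the coefficients of the charts.*

*Proof.* Let there be $m$ symbols and $m'$ inequalities. Assign to the symbols distinct numbers $c_A\in\{10,20,\dots,10m\}$. For the $j$th inequality (3), put $d=40mj$ and $d'=d+20m$, and take the four arcs

$$\begin{aligned}
\Gamma_1(s)&=(c_A+\theta_0(s),\ d-s,\ -c_A-d+s),\\
\Gamma_2(s)&=(c_B+\theta_1(s),\ d-s,\ -c_B-d+s),\\
\Gamma_3(s)&=(c_B-20m,\ d'-s,\ -c_B-d+s),\\
\Gamma_4(s)&=(c_C+\theta_2(s),\ d'-s,\ -c_C-d'),
\end{aligned}\qquad 0\le s\le1 .$$

Let $F$ be the union of these $4m'$ arcs and the triangle

$$T=\{(c_\Lambda+s,\ s',\ -c_\Lambda-s-s'):\ s,s'\ge0,\ s+s'\le2\}.$$

Each piece is an antichain. Each lies within distance $2$, in the maximum norm, of the base point obtained by deleting all terms that involve $s$ or $s'$. The base points are distinct (here $A\ne B$ is used), lie in $(10\mathbb Z)^3$, and have coordinate sum zero. Consequently

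$$L(y,z)\ge6\quad\text{whenever } y,z \text{ lie in different pieces}. \tag{5}$$

So $F$ is a compact antichain. Parametrize $T$ affinely by $\Delta_3$, and each arc by the first coordinate of $\Delta_3$. Lemma 3.1 with $c=100mm'$ gives the problem and the last assertion.

(a) Let $\mu_i$ be the Stieltjes measure of $\varphi_i$, and put $\nu_A(I)=\mu_1(c_A+I)$ for every symbol $A$. Apply (2), in the appropriate order, to the two ends of $\Gamma_k(I)$ for $k=1,\dots,4$. This gives

$$\begin{aligned}
\nu_A(\theta_0I)&\le M\mu_2(d-I),\\
\mu_2(d-I)&\le M\max\{\nu_B(\theta_1I),\ \mu_3(-c_B-d+I)\},\\
\mu_3(-c_B-d+I)&\le M\mu_2(d'-I),\\
\mu_2(d'-I)&\le M\nu_C(\theta_2I).
\end{aligned}$$

Hence (3) holds with $K=M^4$. Divide all the $\nu_A$ by one constant so that $\nu_\Lambda[0,1]=1$.

Let $I=[s,s+h]$ and $I'=[s',s'+h]$ lie in $[0,1]$. The points of $T$ with parameters $(s+h,s')$ and $(s,s'+h)$ have the same third coordinate. So (2) gives $\nu_\Lambda(I)\le M\mu_2(I')$ and $\mu_2(I')\le M\nu_\Lambda(I)$. It follows that the $\nu_\Lambda$-measures of two intervals of length $h$ differ by a factor of at most $M^2$.

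The interval $[0,1]$ contains at least $1/(2h)$ nonoverlapping intervals of length $h$, and is the union of at most $2/h$ such intervals. Therefore

$$h/(2M^2)\le\nu_\Lambda(I)\le2M^2h .$$

Replacing $\nu_\Lambda$ by Lebesgue measure yields a $4M^8$-solution.

(b) Given a $K$-solution, prescribe $\mu_1(c_A+I)=\nu_A(I)$ for every symbol and every $I\subset[0,1]$. For each inequality, prescribe

$$\begin{aligned}
\mu_2(d-I)=\mu_3(-c_A-d+I)&=\nu_B(\theta_1I)+\nu_C(\theta_2I),\\
\mu_2(d'-I)=\mu_3(-c_B-d+I)&=\nu_C(\theta_2I).
\end{aligned}$$

On each axis these prescriptions concern disjoint unit intervals. Let $\mu_i$ be Lebesgue measure elsewhere, and let $\varphi_i$ have Stieltjes measure $\mu_i$. Then $\varphi$ is a rescaling, and it is piecewise smooth if the gauges are.

Inequality (2) holds with constant $K$ on $\Gamma_1$, with constant $2$ on $\Gamma_2$, and with constant $1$ on $\Gamma_3$ and $\Gamma_4$. On $T$ the map $\varphi$ is a translation, so the constant $2$ works. Between different pieces the rescaled gain is bounded, while the rescaled loss is bounded away from zero by (5) and compactness. Hence $M(\varphi)<+\infty$, and Lemma 2.1 applies. □

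## 4. Simulation of counter machines

A *counter machine* has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. Each nonhalting state carries an instruction of one of two kinds:

- add $1$ to a given counter and go to a given state;
- if a given counter is zero, go to one given state, and otherwise subtract $1$ from it and go to another.

Our two-counter machines start in a state $q_0$ with counters $(a,0)$, where $a$ is the input. They have halting states acc and rej, and enter acc only with both counters zero.

For real $\xi>0$, let $\beta(\xi)\ge1$ be the length of the leading block of ones in the binary expansion of $\xi$. Expansions ending in infinitely many ones are excluded. Then

$$\beta(2\xi)=\beta(\xi),\qquad \beta=1\ \text{ on }[2,3),\qquad \beta(2\xi-4)=\beta(\xi)-1\ \text{ for }\xi\in[3,4). \tag{6}$$

Also, $\beta$ is constant on $[k,k+\frac12)$ for each integer $k\ge1$.

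We call $\{1\}$, $\{2\}$, $\{3,5,7,\dots\}$ and $\{4,6,8,\dots\}$ the *classes*. Let $\mathcal S$ be the family of the sixteen unions of classes. It is closed under the map $S\mapsto S^-=\{j\ge1:j+1\in S\}$.

DEFINITION 4.1. A *digit machine* has finitely many states and one real register $\xi\ge0$. For each state $q$ other than acc and rej, and each class $S$, it has one move $(q,S)\mapsto(q',g)$, where $g(\xi)$ is one of $\xi$, $\xi+1$, $\xi-1$, $2\xi$, $\xi/2$. If $\xi\ge2$ and $\beta(\xi)\in S$, the move leads from $(q,\xi)$ to $(q',g(\xi))$. The machine stops when no move applies. It *accepts* if it reaches acc with $\xi\in[3,4)$.

Put $\xi_a=2^{a+2}-1$.

LEMMA 4.1. *From a two-counter machine one can construct a digit machine with the following property. Suppose that the counter machine halts on input $a$ after $t$ steps, that its second counter never exceeds $\bar b$, and that the sum of its counters never exceeds $\bar s$. Then:*

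(a) *From $(q_0,\xi_a)$ the digit machine reaches the same halting state in at most $4t\,2^{\bar b}$ moves. Its register is always an integer in $[3,2^{\bar s+2}]$, and it accepts if the counter machine does.*

(b) *From $(q_0,\xi_a+h)$ with $0\le h<2^{a-\bar s-1}$ it makes the same moves. Its register exceeds the one in (a) by an amount in $[0,\frac12)$.*

*Proof.* Represent counter values $(a,b)$ by $\langle a,b\rangle=(2^{a+2}-1)2^b$. The binary expansion of this number is $1^{a+2}0^b$. The instructions are simulated as follows.

- *Increase $b$.* Double the register.
- *Test and decrease $b$.* Add $1$. Now $\beta=1$ if and only if $b=0$. Subtract $1$, and halve if $b>0$.
- *Increase $a$.* Double, and then add $1$ until the parity of $\beta$ changes. This happens after $2^b$ additions, at $\langle a+1,b\rangle$.
- *Test and decrease $a$.* We have $a=0$ if and only if $\beta=2$. If $a>0$, subtract $1$ until the parity of $\beta$ has changed twice. This happens after $2^b+1$ subtractions, at $\langle a-1,b+1\rangle-1$. Add $1$ and halve.

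Each simulation takes at most $2^b+3\le4\cdot2^b$ moves, and $\langle0,0\rangle=3$. This proves (a).

At any moment, the number of doublings minus the number of halvings is at most $\bar s-a$. So an initial displacement $h$ is multiplied by at most $2^{\bar s-a}$. It stays below $\frac12$ and never changes $\beta$. This proves (b). □

We now associate a comparison system with a digit machine. Its symbols are $\Lambda$, the states, and the sets $S\in\mathcal S$. We identify $\xi\in[0,+\infty)$ with $2^{-\xi}\in(0,1]$, and regard gauges as measures in the variable $\xi$. Then $\nu_\Lambda$ has density $2^{-\xi}\ln2\le1$. The inequalities, called *rules*, are

$$\begin{array}{llll}
\text{(R1)}&\nu_q(I)\le K[\nu_S(I)+\nu_{q'}(gI)],&I\subset[2,\infty),&\text{for each move }(q,S)\mapsto(q',g);\\
\text{(R2)}&\nu_{\rm acc}(I)\le K[\nu_\Lambda(I)+\nu_\Lambda(I)],&I\subset[3,4);&\\
\text{(R3)}&\nu_S(I)\le K[\nu_\Lambda(I)+\nu_S(I/2)],&I\subset[4,\infty),&S\in\mathcal S;\\
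\text{(R4)}&\nu_S(I)\le K[\nu_\Lambda(I)+\nu_{S^-}(2I-4)],&I\subset[3,4),&S\in\mathcal S;\\
\text{(R5)}&\nu_S(I)\le K[\nu_\Lambda(I)+\nu_\Lambda(I)],&I\subset[2,3),&S\in\mathcal S,\ 1\in S.
\end{array}$$

Each rule has the form (3). If it involves $\xi/2$, its domain is $[\alpha,\infty)$ with $\alpha\in\{2,4\}$. We then represent $\xi$ by the chart $2^{-\alpha}s^2$, and $\xi/2$ by $2^{-\alpha/2}s$. Otherwise let $\theta_0$ be the affine chart onto the closed subinterval of $[0,1]$ that corresponds to the domain. A map $k\xi+j$ with $k\in\{1,2\}$ is then represented by $2^{-j}\theta_0^k$. Endpoints are immaterial because gauges have no atoms.

Given a $K$-solution, call a symbol $A$ *$k$-bounded at $\xi$* if

$$\nu_A[\xi,\xi+\delta]\le(4K)^k\delta\qquad\text{for all sufficiently small }\delta>0 .$$

LEMMA 4.2. *Every $K$-solution of the rules has the following properties.*

(a) *If $\xi\in[2,2^j]$ is an integer and $\beta(\xi)\in S$, then $S$ is $(2j+1)$-bounded at $\xi$.*

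(b) *If the machine accepts from $(q,\xi)$ in $t$ moves, with its register always an integer in $[2,2^j]$, then $q$ is $(t+2j+1)$-bounded at $\xi$.*

*Proof.* The symbol $\Lambda$ is $0$-bounded everywhere. Let $\xi$ lie in the domain of a rule, and let both symbols on the right be $k$-bounded at the corresponding images of $\xi$. The domain is open on the right and the slopes are at most $2$. Hence the symbol on the left is $(k+1)$-bounded at $\xi$.

For (a), by (6), at most $j$ uses of (R3) and at most $j$ uses of (R4) lead to (R5). For (b), start from (R2) and go backwards along the run, using (R1) and (a). □

Thus acceptance excludes a singularity. The next lemma shows that nonacceptance leaves room for one. Define the Borel sets

$$N_q=\{\xi\ge0:\text{ the machine does not accept from }(q,\xi)\},$$

$$N_S=\{\xi\ge2:\beta(\xi)\notin S\},\qquad N_\Lambda=\emptyset,$$

and put $\rho(\xi)=(1+\xi)^{-2}$.

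LEMMA 4.3. *For each symbol $A$, let $\sigma_A$ be a finite measure without atoms that is concentrated on $N_A$. Then the rules have a solution with $\nu_A\ge\sigma_A+\rho\,d\xi$ for all $A\neq\Lambda$.*

*Proof.* Write a rule as $\nu_A(I)\le K[\nu_B(I)+\nu_C(gI)]$ for $I\subset J$. We claim that

$$\xi\in J\cap N_A\ \Longrightarrow\ \xi\in N_B\ \text{ or }\ g(\xi)\in N_C .$$

For (R1), either $\beta(\xi)\notin S$, or the move is made and leads to another nonaccepting run. For (R3) and (R4) the claim follows from (6). For (R2) and (R5) the set $J\cap N_A$ is empty.

Define a family of measures $\Pi\sigma$ by summing the following contributions over all rules. Put the restriction of $\sigma_A$ to $J\cap N_B$ in component $B$. Put the image under $g$ of its restriction to $J\setminus N_B$ in component $C$. By the claim, $\Pi\sigma$ again satisfies the hypotheses of the lemma. For each rule,

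$$\sigma_A(I)\le(\Pi\sigma)_B(I)+(\Pi\sigma)_C(gI),\qquad I\subset J .$$

If there are $m'$ rules, $\Pi$ multiplies the total mass by at most $m'$. Therefore

$$\hat\sigma=\sum_{k\ge0}(2m')^{-k}\,\Pi^k\sigma \tag{7}$$

is a family of finite measures without atoms. It satisfies the inequalities with $K=2m'$, and $\hat\sigma_\Lambda=0$.

Assigning the measure $\rho\,d\xi$ to all $A\ne\Lambda$ also gives a solution. Indeed, $\rho(\xi)\le8g'(\xi)\rho(g(\xi))$ on the domain of each rule, and $\rho$ is comparable with the density of $\nu_\Lambda$ on $[2,4]$. Hence $\nu_A=\hat\sigma_A+\rho\,d\xi$, $A\ne\Lambda$, is the required solution. □

Finally we need an inequality that creates a singularity. For a symbol $A\ne\Lambda$ and a rational $\tau\in(0,1]$, the *seed* is the inequality (3) given by

$$\nu_\Lambda(I)\le K[\nu_A(\theta I)+\nu_A(\theta I)],\qquad\theta(s)=\tau\Big(1-\frac{(1-s)^2}{2}\Big). \tag{8}$$

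Let $\tau=2^{-\xi_a}$ and $v=1-s$. The point $\theta(s)$ corresponds to $\xi=\xi_a+h$, where $h=-\log_2(1-v^2/2)\in[0,1]$. We have $v^2/2\le h\le v^2$ and $v\le dh/dv\le3v$. So, in the variable $\xi$, (8) says that

$$2K\nu_A\ge\gamma(\xi-\xi_a)\,d\xi\ \text{ on }(\xi_a,\xi_a+1),\qquad \tfrac15h^{-1/2}\le\gamma(h):=\frac{dv}{dh}\le h^{-1/2}. \tag{9}$$

## 5. Undecidability of uniformizability

We use the following standard facts from Minsky [10] and Soare [14].

(F1) For every partial recursive function $\psi$ there is a two-counter machine that, started at $(2^k,0)$, halts exactly when $\psi(k)$ is defined, and then has counters $(2^{\psi(k)},0)$.

(F2) There is a $\{0,1\}$-valued partial recursive $\psi$ such that no recursive set contains $\psi^{-1}(1)$ and misses $\psi^{-1}(0)$.

(F3) From an index of a recursively enumerable set $W$ one can construct a counter machine that, started with $k$ in its first counter and $0$ in the others, halts exactly when $k\in W$. We may assume that it makes at least one step and clears all counters before halting.

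(F4) The set of indices for which $W$ is finite is $\Sigma^0_2$-complete.

THEOREM 5.1. *There are an integer $n$ and triples $f,\tilde f$ of rational quadratic forms on $R^n$ with the following property. For rational $\tau\in(0,1]$, consider (MOP) with objective $f+\tau\tilde f$ on $\Delta_n$. Its front is closed, and no recursive set of rationals contains every $\tau$ for which a piecewise smooth uniformizing rescaling exists while missing every $\tau$ for which no uniformizing rescaling exists.*

*In particular, for every class of rescalings that contains the piecewise smooth ones, it is undecidable whether the class contains a uniformizing rescaling for a given $\tau$.*

*Proof.* Take $\psi$ from (F2). By (F1), after adding two final instructions, we have a two-counter machine that accepts $2^k$ if $\psi(k)=0$ and rejects $2^k$ if $\psi(k)=1$. Form the rules of its digit machine, and add the seed (8) with $A=q_0$. Proposition 3.1 turns this system into a family $f+\tau\tilde f$. Given $k$, put $a=2^k$ and $\tau=2^{-\xi_a}$.

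Suppose that $\psi(k)=0$. In any solution, Lemmas 4.1 and 4.2 give $\nu_{q_0}[\xi_a,\xi_a+\delta]=O(\delta)$. But (9) bounds the same quantity below by $\sqrt\delta/(5K)$. So there is no solution. By Lemma 2.1 and Proposition 3.1(a), there is no uniformizing rescaling.

Suppose that $\psi(k)=1$. By Lemma 4.1 there is a $\delta\in(0,\frac12]$ such that all points of $I_0=[\xi_a,\xi_a+\delta)$ follow the same finite rejecting run. Each image of $I_0$ along this run lies in an interval $[j,j+\frac12)$ with $j$ an integer. Apply Lemma 4.3, with $\sigma_{q_0}$ of density $(\xi-\xi_a)^{-1/2}$ on $I_0$ and all other $\sigma_A$ zero. The resulting solution also satisfies (9) for large $K$.

The operator $\Pi$ moves $\sigma_{q_0}$ along the finite run and sends copies of it to symbols $S\in\mathcal S$. A copy carried by $[j,j+\frac12)$ is moved as a whole, finitely many times, by (R3) and (R4). It ends in $[2,3)$ at a symbol $S$ with $1\notin S$, where no rule applies. Hence (7) is a finite sum of affine images of $\sigma_{q_0}$, and the gauges are piecewise smooth. Proposition 3.1(b) gives a piecewise smooth uniformizing rescaling.

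A recursive set as in the statement would therefore contradict (F2). □

For the second theorem we replace the single singularity by a sequence of high but finite peaks. This requires machines whose simulation is short compared with $\xi_a$.

LEMMA 5.1. *From a machine as in (F3) one can construct a two-counter machine with the following properties.*

(a) *It rejects $0$ in one step. On input $a\ge1$ it halts within $10a$ steps, its second counter never exceeds $a/2$, and the sum of its counters never exceeds $a$.*

(b) *The inputs it accepts are even and are in bijection with $W$. The one corresponding to $k\in W$ is at least the running time $t(k)$ of the given machine on $k$.*

*Proof.* Code the counters of the given machine as the exponents of distinct odd primes $p_1,\dots,p_m$. Let $P\ge2\max p_i$ be a power of $2$, and put $p=Pp_1\cdots p_m$.

The new machine works in rounds. A round starts at $(a',0)$ and empties the first counter, adding $1$ to the second after every $p$ subtractions. The remainder of $a'$ modulo $p$ is kept in the state, together with the state of the simulated machine. The remainder shows which of $P,p_1,\dots,p_m$ divide $a'$. The round then continues as follows.

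- In the first round, reject if $a'=0$ or if one of $p_2,\dots,p_m$ divides $a'$.
- If the simulated machine has halted, accept if $a'=1$ and reject otherwise.
- If it has not halted and $P\nmid a'$, reject.
- Otherwise simulate one instruction and divide by $P$. This means passing to $(ca',0)$ with $c\in\{p_i/P,\ 1/(p_iP),\ 1/P\}$.

In the last case $cp$ and $ca'$ are positive integers. The machine replaces each unit of the second counter by $cp$ units of the first, and then adds $c$ times the remainder.

During a round the second counter is at most $a'/p$, and the sum of the counters is at most $a'$. A round with $a'\ge1$ takes at most $5a'$ steps. Since $c\le\frac12$, (a) follows. The accepted inputs are exactly the numbers $p_1^kP^{t(k)}$ with $k\in W$, which gives (b). □

THEOREM 5.2. *Consider the problems (MOP) with three rational quadratic forms on a simplex of arbitrary dimension.*

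(a) *The set of uniformizable problems is $\Sigma^0_2$-hard. In particular, neither this set nor its complement is recursively enumerable.*

(b) *No algorithm returns, for every uniformizable problem, an integer upper bound for $r^*$.*

*Proof.* Given $W$, take the machine of Lemma 5.1 and the rules of its digit machine. Let $S_0=\{2,4,6,\dots\}\in\mathcal S$, and put

$$\kappa(\xi)=\xi-\log_2(1+2^{-\xi}),\qquad\xi\ge1 .$$

Then $1\le\kappa'\le2$ and $0<\xi-\kappa(\xi)<2^{1-\xi}$. Add two symbols $Z,Z'$, the seed (8) with $A=Z$ and $\tau=2^{-\xi_0}=1/8$, and the inequalities

$$\nu_Z(I)\le2K\nu_{Z'}(2I+1),\qquad\nu_{Z'}(I)\le2K\nu_Z(2I+1),\qquad I\subset[0,\infty), \tag{10}$$

$$\nu_Z(I)\le K[\nu_{S_0}(\kappa I)+\nu_{q_0}(\kappa I)],\qquad I\subset[1,\infty). \tag{11}$$

These have the form (3). The charts are $s$ and $s^2/2$ in (10), and $s/2$ and $s/2+s^2/4$ in (11). Let $(P_W)$ be the problem that Proposition 3.1 associates with this system.

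*Step 1. If a $K$-solution exists and the input $a$ is accepted, then*

$$\log_2(4K)\ge\frac{2^{a/2}}{44a}. \tag{12}$$

Here $a\ge2$ is even. Since $2\xi_j+1=\xi_{j+1}$, applying (10) $a$ times to (9) gives

$$\nu_Z\ge(10K)^{-1}(4K)^{-a}(\xi-\xi_a)^{-1/2}\,d\xi\quad\text{on }(\xi_a,\xi_a+1). \tag{13}$$

For small $\delta>0$, the interval $I=\kappa^{-1}[\xi_a,\xi_a+\delta]$ has length at least $\delta/2$ and lies in $(\xi_a,\xi_a+2^{1-\xi_a})$. Hence

$$\nu_Z(I)\ge(20K)^{-1}(4K)^{-a}\,2^{(\xi_a-1)/2}\,\delta .$$

By Lemmas 5.1 and 4.1, the digit machine accepts from $(q_0,\xi_a)$ within $40a2^{a/2}$ moves, with an integer register at most $2^{a+2}$. Also $\beta(\xi_a)=a+2\in S_0$. By Lemma 4.2, both $q_0$ and $S_0$ are $k$-bounded at $\xi_a$, where $k=40a2^{a/2}+2a+5$. So (11) gives $\nu_Z(I)\le2K(4K)^k\delta$ for small $\delta$. Comparing the two bounds, we obtain

$$2^{2^a}\le2^{(\xi_a-1)/2}\le40K^2(4K)^{a+k}\le(4K)^{a+k+3}\le(4K)^{44a2^{a/2}} .$$

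This proves (12).

*Step 2. If $W$ is finite, then the system has a solution.*

Let $e(h)=h^{-1/2}$ for $0<h<\frac12$, and $e(h)=0$ otherwise. Give $\nu_Z$ the density

$$\rho(\xi)\Big(1+\sum_{a\text{ even}}e(\xi-\xi_a)\Big),$$

and give $\nu_{Z'}$ the analogous density with $a$ odd. Both are gauges, and $\nu_Z$ satisfies the seed for large $K$. They satisfy (10) because $\rho(\xi)=4\rho(2\xi+1)$ and $1+e(h)\le3(1+e(2h))$.

To satisfy (11), we decompose the image under $\kappa$ of $\nu_Z|_{[1,\infty)}$. The image of the term $\rho\,d\xi$ is at most $\rho\,d\xi$. The image of the term indexed by $a$ is carried by $(\xi_a-1,\xi_a+\frac12)$, and we split it at $\xi_a$.

- To the left of $\xi_a$ we have $\beta=a+1$, which is odd. So the left part is concentrated on $N_{S_0}$.
- If $a$ is rejected, the right part is concentrated on $N_{q_0}$, by Lemma 4.1(b) with $\bar s=a$.
- If $a$ is accepted, the right part has a bounded density, because $\kappa(\xi_a)<\xi_a$.

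Only finitely many $a$ are accepted. So the whole image is at most $C\rho\,d\xi+\sigma_{S_0}+\sigma_{q_0}$, where $C$ is a constant and $\sigma_{S_0},\sigma_{q_0}$ are as in Lemma 4.3. That lemma gives a solution of the rules which also satisfies (11).

*Step 3. Conclusion.*

The right side of (12) tends to infinity with $a$. By Steps 1 and 2, Lemma 2.1 and Proposition 3.1, the problem $(P_W)$ is uniformizable if and only if $W$ is finite. With (F4), this proves (a).

For (b), start from any Turing machine. Construct a machine as in (F3) for which $W=\{0\}$ if the Turing machine halts, and $W=\emptyset$ otherwise. In both cases $(P_W)$ is uniformizable. Suppose that an integer $B\ge r^*$ could be computed. By Lemma 2.1 some rescaling has $M(\varphi)\le B+3$, so there is a $K$-solution with $K=4(B+3)^8$. Then (12) gives a computable bound on the accepted input, if there is one, and hence on $t(0)$. This would decide the halting problem. □

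REMARK 5.1. When $W$ is finite, $(P_W)$ is uniformizable, but no piecewise smooth rescaling uniformizes it. Indeed, in the proof of Proposition 3.1(a), $\nu_Z$ is a multiple of a piece of the Stieltjes measure of $\varphi_1$. Estimate (13) holds for every even $a$, so $\varphi_1$ fails to be locally Lipschitz at infinitely many points.

REMARK 5.2. Appending objectives that are identically zero extends both theorems to every $l\ge3$. By Proposition 2.1, both fail for $l=2$.

## 6. A consequence for multicriteria discrete time optimal control

Huang and Yang [5] applied their penalty function to control problems with linear state equations and linear constraints. The following special case of their model has a scalar state and controls $u(k)\in R^3$:

$$\begin{array}{lll}
\text{(MLQ)}&\min&\Big(\sum_{k=0}^{N-1}\big[u(k)^TH_{ik}u(k)+D\,x(k)\mathbf 1^Tu(k)\big]\Big)_{i=1,2,3}\\[2mm]
&\text{s.t.}&x(k+1)=x(k)+\mathbf 1^Tu(k),\quad x(0)=0,\\[1mm]
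&&u(k)\ge0,\quad\sum_{k=0}^{N-1}\mathbf 1^Tu(k)=1 .
\end{array}$$

Here $\mathbf 1=(1,1,1)^T$, the $H_{ik}$ are rational symmetric matrices, and $D$ is rational.

COROLLARY 6.1. *For a suitable fixed horizon $N$, uniformizability of (MLQ) is undecidable, and so is uniformizability by piecewise smooth rescalings. When $N$ varies, both conclusions of Theorem 5.2 hold for (MLQ).*

*Proof.* With $w_k=\mathbf 1^Tu(k)$ we have $x(k)=\sum_{j<k}w_j$. So every problem (4) is of the form (MLQ), with $D=2(3c+1)$. All the problems constructed in Section 5 are of the form (4). □

## 7. Conclusions

We asked when a change of scales makes one penalty parameter exact on the whole efficient set. For two continuous objectives on a compact set, the answer is that the front must be closed. For three nonconvex quadratic objectives under linear constraints there is no effective criterion, and the parameter cannot be effectively bounded even when it is known to exist. We have not determined the exact degree of unsolvability. Our construction also uses nonconvexity, and it remains open whether the question is decidable for convex semialgebraic problems.
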